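# THE CONDITIONING OF INCOMPLETE GRAM–SCHMIDT FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed incomplete modified Gram–Schmidt (CIMGS) factor exists for every symmetric positive definite matrix and has a small backward error. We study how sensitive this factor is to perturbations of the matrix when the drop set is fixed. Its condition number is at most $10K^{11/5}$ in every dimension, where $K$ is the product of the diagonal entries of the matrix divided by its determinant. Over all drop sets and all matrices of order $n\ge 9$ with spectral condition number at most $\kappa$, the worst case is $((\kappa+1)^2/4\kappa)^{\Theta(n)}$, up to constant factors. It is therefore exponential in $n$ for every $\kappa>1$, whereas the condition number of the complete Cholesky factor is bounded independently of $n$. We determine, within a constant factor, the bandwidth at which exponential growth becomes possible, and we show that dropping never increases the condition number for M-matrices. Explicit examples have chaotic pivots, or remain exponentially sensitive under all small relative changes of their entries. In others, an exponentially small change of one entry turns a uniformly good preconditioner into an ineffective one.

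**Key words.** preconditioner, incomplete orthogonalization, perturbation theory, condition number, orthogonality defect, M-matrix

**AMS subject classifications.** 65F08, 65F25, 65F35, 65F50, 65G50

## 1. Introduction

A sparse least squares problem $\min\|b-Ax\|_2$ can be solved by the conjugate gradient (CG) method, preconditioned with a sparse triangular matrix $R$ for which $AR^{-1}$ has nearly orthonormal columns. Incomplete Gram–Schmidt methods obtain $R$ by omitting some of the projections [6, 11]. Wang, Gallivan, and Bramley [18] showed that the incomplete modified Gram–Schmidt (IMGS) factor can be computed from $B=A^TA$ alone, by an algorithm they called CIMGS. The same update rule appears in the work of Tismenetsky [17] and was developed further by Kaporin [8]. In exact arithmetic it cannot break down, and [18, Theorem 3] gives it a backward error bound like that of Cholesky factorization.

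A backward error bound says that the computed matrix is the factor of a nearby problem. This paper asks whether nearby problems have nearby factors. The question is suggested by [18, Table 2], which compares IMGS with CIMGS. The two are identical in exact arithmetic, and their iteration counts usually agree. Yet on the problem STANDATA, with a fixed pattern, one converges in 151 iterations and the other does not converge. We do not attempt to explain that run. We determine how large a discrepancy the factorization itself permits.

For complete Cholesky factorization the sensitivity is controlled by the spectral condition number $\kappa(B)$ [15, 16]. Less is known for incomplete factorizations. The comparison arguments of Meijerink and van der Vorst [10] and Manteuffel [9] control the entries and pivots for M- and H-matrices. Elman [2] studies the stability of solves with the factors. The closest result known to us is a perturbation bound of Schäfer, Sullivan, and Owhadi [12, Appendix C], for incomplete Cholesky (IC) factorization with special supernodal multicolor orderings. The recent backward error analysis of IC and incomplete LU factorization by Scott and Tůma [13] explicitly leaves the sensitivity of the factors aside. We know of no earlier analysis of the sensitivity of the CIMGS factor.

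The controlling quantity turns out to be the squared orthogonality defect

$$K(B)=\frac{b_{11}b_{22}\cdots b_{nn}}{\det B}.$$

This is Kaporin's condition number [7] of the diagonally scaled matrix. It has been used to bound CG convergence [7] and to measure the progress of pairwise orthogonalization [14].

Section 2 bounds the sensitivity by a fixed power of $K(B)$, for every drop set, and gives stronger bounds for narrow bands and H-matrices. Section 3 proves lower bounds and establishes the worst-case order of growth. Section 4 shows that the instability can change the quality of the preconditioner. Conclusions follow in section 5.

## 2. The CIMGS factor and its condition number

Let $B$ be symmetric positive definite of order $n$, and let $P\subseteq\{(i,j):i<j\}$ be a fixed drop set.

**Algorithm CIMGS.** Start with $R=U=0$. For $k=1,\dots,n$:

1. Set $s_{kj}=b_{kj}/\sqrt{b_{kk}}$ for $j\ge k$.
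2. Store $s_{kj}$ in $U$ if $(k,j)\in P$, and in $R$ otherwise.
3. For $i,j>k$, subtract $s_{ki}s_{kj}$ from $b_{ij}$, unless both $(k,i)$ and $(k,j)$ are in $P$.

We write $R=R_P(B)$ and $S=R+U$. The empty drop set gives the Cholesky factor.

IMGS works on the columns of any $A$ with $A^TA=B$. At step $k$ it normalizes the current column $k$ to obtain $q_k$. It then applies $I-q_kq_k^T$ to each column $j>k$ with $(k,j)\notin P$. By [18, Theorems 1 and 2 and their proofs], both algorithms complete, $A=QR$, and the reduced matrices of CIMGS are the Gram matrices of the remaining IMGS columns. In particular, $s_{kj}$ is the inner product of $q_k$ with column $j$ as it stands before step $k$.

Summing the updates gives the decomposition [8]

$$B=R^TR+R^TU+U^TR. \tag{1}$$

Conversely, suppose that (1) holds, that $R$ is upper triangular with positive diagonal and vanishes on $P$, and that $U$ is supported on $P$. The first row of (1) determines the first rows of $R$ and $U$, and subtracting their contribution is step 3. By induction, $R$ and $U$ are the output of CIMGS.

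The map $R_P$ is smooth on the positive definite cone. A dot will denote the derivative at $\varepsilon=0$ along $B+\varepsilon E$, with $E$ symmetric. With $\Delta=\operatorname{diag}(\sqrt{b_{jj}})$, define the condition number of the factor by

$$\chi_P(B)=\max_{E\ne0}\frac{\|\dot R\Delta^{-1}\|_F}{\|\Delta^{-1}E\Delta^{-1}\|_F}.$$

Since $R_P(DBD)=R_P(B)D$ for positive diagonal $D$, both $\chi_P$ and $K$ are invariant under diagonal scaling. Unmarked norms are Euclidean or spectral.

We first recall the complete case [15, 16]. Let $B$ have unit diagonal and upper triangular Cholesky factor $A$. The triangular matrix $Y=\dot AA^{-1}$ satisfies $Y+Y^T=A^{-T}EA^{-1}$ and $\|Y+Y^T\|_F\ge\sqrt2\|Y\|_F$. Since $\|B\|\ge1$,

$$\chi_\emptyset(B)\le \kappa(B)/\sqrt2\le 2\sqrt2\,K(B). \tag{2}$$

For the last inequality, replace the two extreme eigenvalues by their mean and apply the arithmetic–geometric mean inequality; compare [4].

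**THEOREM 1.** *For every symmetric positive definite $B$ of order $n$ and every drop set $P$,*

$$\chi_P(B)\le \tfrac72\,\min\left\{K(B)^{6/5},\ (8/5)^nK(B)^{1/2}\right\}\chi_\emptyset(B).$$

*In particular, $\chi_P(B)\le10K(B)^{11/5}$.*

The proof needs a bound on the derivative of a product of projections that does not depend on the angles between them. As in Björck and Paige [1], we regard the coefficients and the residual together as the image of a vector under an isometry.

**LEMMA 2.1.** *Let $q_1,\dots,q_m$ be unit vectors depending smoothly on a parameter, and let $z_0$ be fixed. Put $r_k=q_k^Tz_{k-1}$, $z_k=z_{k-1}-r_kq_k$, and $\tau^2=\sum_k\|\dot q_k\|^2$. Then*

$$\|(\dot r,\dot z_m)\|\le3\tau\|z_0\|,\qquad \|\dot z_m\|^2\le\tfrac{12}5\tau^2\|z_0\|^2.$$

*Proof.* Take $\|z_0\|=1$. Then $\|z_k\|\le1$ and $\|r\|^2=1-\|z_m\|^2$. Fix a unit test vector $(g,y_m)$ with $g\in\mathbb R^m$, and define backward

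$$c_k=q_k^Ty_k,\qquad y_{k-1}=y_k+(g_k-c_k)q_k.$$

Since $\|y_{k-1}\|^2=\|y_k\|^2-c_k^2+g_k^2$, we have $\|y_k\|\le1$ and $\|c\|^2=1-\|y_0\|^2$. Differentiating step $k$ and using $\dot q_k^Tq_k=0$ gives

$$g_k\dot r_k+y_k^T\dot z_k=y_{k-1}^T\dot z_{k-1}+\dot q_k^T\big[(g_k-c_k)z_k-r_ky_k\big].$$

Sum over $k$ and apply the Cauchy–Schwarz inequality:

$$|g^T\dot r+y_m^T\dot z_m|^2\le\tau^2\sum_k\|(g_k-c_k)z_k-r_ky_k\|^2.$$

The sum is at most $(\|g\|+\|c\|+\|r\|)^2\le9$, which proves the first bound.

If $g=0$, then $\gamma=y_k^Tz_k$ does not depend on $k$. Thus $|\gamma|\le\min(\|z_m\|,\|y_0\|)$, and both $\|r\|^2$ and $\|c\|^2$ are at most $1-\gamma^2$. The sum is now at most

$$\|c\|^2+\|r\|^2+2|\gamma|\,\|c\|\,\|r\|\le2(1-\gamma^2)(1+|\gamma|)\le\tfrac{64}{27}<\tfrac{12}5.\qquad\square$$

*Proof of Theorem 1.* Assume that $B$ has unit diagonal, and apply IMGS to the upper triangular Cholesky factor $A$ of $B+\varepsilon E$. At $\varepsilon=0$ put

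$$\rho_j=a_{jj},\quad x_j=\sqrt{1-\rho_j^2},\quad h_j=\|\dot a_j\|,\quad \eta_j=\|\dot q_j\|,\quad \tau_j^2=\sum_{k<j}\eta_k^2.$$

Then $K(B)=\prod\rho_j^{-2}$ and $\|h\|\le\chi_\emptyset(B)\|E\|_F$. Let $\alpha=12/5$.

For fixed $q_1,\dots,q_{j-1}$, the map from $a_j$ to its retained coefficients and final residual $r_{jj}q_j$ is a linear isometry. For every $\varepsilon$, the vectors $q_1,\dots,q_{j-1}$ are supported on the first $j-1$ coordinates. Their variation therefore affects only that part of $a_j$, which has norm $x_j$. The $j$th coordinate is unchanged by the projections, so $r_{jj}\ge\rho_j$. The product rule and Lemma 2.1 give

$$\rho_j\eta_j\le h_j+\sqrt\alpha\,x_j\tau_j,\qquad \|\dot Re_j\|\le h_j+3x_j\tau_j. \tag{3}$$

For $j>1$, choose a nonnegative unit vector $\omega_j\in\mathbb R^{j-1}$ whose inner product with $(\eta_1,\dots,\eta_{j-1})$ is $\tau_j$. Let $L$ be the lower triangular matrix whose $j$th row is $(-\sqrt\alpha x_j\omega_j^T,\rho_j,0,\dots,0)$. Then $L\eta\le h$ and $L^{-1}\ge0$ componentwise, so $\eta\le L^{-1}h$.

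We bound the inverse of the leading $j\times j$ submatrix $L_j$ by the determinant argument of [5]. Its rows have norms $(\rho_k^2+\alpha x_k^2)^{1/2}\ge1$. After they are normalized, the squared determinant is $1/\Gamma_j$, where

$$\Gamma_j=\prod_{k\le j}\left(1+\alpha x_k^2/\rho_k^2\right),\qquad\Gamma_0=1.$$

The squared singular values of the normalized matrix sum to $j$, so the largest $j-1$ of them have product less than 3. Hence $\|L_j^{-1}\|^2\le3\Gamma_j$ and $\tau_{j+1}^2\le3\Gamma_j\|h\|^2$. Because $\alpha x_j^2\Gamma_{j-1}\le\Gamma_j-\Gamma_{j-1}$,

$$\sum_jx_j^2\tau_j^2\le\tfrac54(\Gamma_n-1)\|h\|^2.$$

The second inequality in (3) now yields

$$\|\dot R\|_F\le\left(1+\sqrt{\tfrac{45}4(\Gamma_n-1)}\right)\|h\|\le\tfrac72\sqrt{\Gamma_n}\,\|h\|.$$

The $k$th factor of $\Gamma_n$ is at most $\rho_k^{-2\alpha}$, by Bernoulli's inequality. It is also at most $\alpha\rho_k^{-2}$, and $\sqrt\alpha<8/5$. This proves the first assertion, and (2) gives the second. $\square$

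To express the result spectrally, suppose that $\kappa(B)\le\kappa$ before scaling, and put

$$\xi=\frac{\kappa-1}{\kappa+1}.$$

For the leading $j\times j$ submatrix $B_{[j]}$, the Kantorovich inequality gives $\rho_j^{-2}=b_{jj}(B_{[j]}^{-1})_{jj}\le(\kappa+1)^2/4\kappa$. Therefore

$$x_j\le\xi,\qquad K(B)\le(1-\xi^2)^{-n}. \tag{4}$$

The resulting bound on $\chi_P$ is exponential in $n$. The next two theorems give conditions that exclude such growth. We say that $B$ has half-bandwidth $p$ if $b_{ij}=0$ for $|i-j|>p$.

**THEOREM 2.** *If $B$ is symmetric positive definite with half-bandwidth $p\ge1$, $\kappa(B)\le\kappa$, and $p\xi^2\le1/16$, then $\chi_P(B)\le3$ for every $P$.*

*Proof.* Scale $B$ to unit diagonal and use the notation of the preceding proof. Before step $k$, column $j>k$ still has $k$th coordinate $a_{kj}$, and its first $k-1$ coordinates have norm at most $x_j$. The $k$th coordinate of $q_k$ is at least $\rho_k$, so its earlier coordinates have norm at most $x_k$. By (4),

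$$|s_{kj}|\le|a_{kj}|+\xi^2\quad(k<j),\qquad |s_{jj}-1|\le\xi^2.$$

Both $A$ and $S$ have half-bandwidth $p$. The strictly upper triangular part of $|A|$ has column norms at most $\xi$ and at most $p$ entries per row, so its norm is at most $\xi\sqrt p$. Thus $\|S-I\|$ and $\|R-I\|$ are at most $\xi\sqrt p+(p+1)\xi^2\le3/8$.

Differentiating (1) gives $E=\dot R^TS+S^T\dot R+\dot U^TR+R^T\dot U$. Since $\dot R$ and $\dot U$ have disjoint supports,

$$\|E\|_F\ge\|\dot S+\dot S^T\|_F-\tfrac34(\|\dot R\|_F+\|\dot U\|_F)\ge\tfrac{\sqrt2}4\|\dot S\|_F\ge\tfrac13\|\dot R\|_F.\qquad\square$$

The comparison matrix $\langle B\rangle$ has diagonal entries $b_{ii}$ and off-diagonal entries $-|b_{ij}|$. The following result extends the comparison argument of [9, 10] to derivatives.

**THEOREM 3.** *If $B$ is symmetric and $\langle B\rangle$ is positive definite, then $\chi_P(B)\le\chi_\emptyset(\langle B\rangle)$ for every $P$. In particular, $\chi_P(B)\le\chi_\emptyset(B)$ for symmetric positive definite M-matrices.*

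*Proof.* Apply CIMGS to $B+\varepsilon E$ and complete elimination to $M=\langle B\rangle+\varepsilon|E|$. We claim that at $\varepsilon=0$ the reduced matrices satisfy

$$b_{ii}\ge m_{ii}>0,\qquad |b_{ij}|\le-m_{ij}\ \ (i\ne j),\qquad|\dot b_{ij}|\le\dot m_{ij}\ \ (\text{all }i,j).$$

These relations hold initially. If they hold before step $k$, then $|b_{ki}b_{kj}/b_{kk}|\le m_{ki}m_{kj}/m_{kk}$ for $i,j>k$, and

$$\left|\frac d{d\varepsilon}\frac{b_{ki}b_{kj}}{b_{kk}}\right|\le\frac{\dot m_{ki}|m_{kj}|+|m_{ki}|\dot m_{kj}}{m_{kk}}+\frac{m_{ki}m_{kj}\dot m_{kk}}{m_{kk}^2}=-\frac d{d\varepsilon}\frac{m_{ki}m_{kj}}{m_{kk}}.$$

So they hold after step $k$, whether or not CIMGS performs the update. In the same way, the derivative of $b_{kj}/\sqrt{b_{kk}}$ is bounded in modulus by that of $m_{kj}/\sqrt{m_{kk}}$ for $j>k$, and the derivative of $\sqrt{b_{kk}}$ by that of $\sqrt{m_{kk}}$. The original matrices have the same diagonal, so the result follows. $\square$

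## 3. Exponentially sensitive factors

From now on $c$ and $C$ denote positive absolute constants, whose values may change from one occurrence to the next.

Suppose that the indices are divided into consecutive blocks and that $P$ is a union of off-diagonal blocks. During the steps belonging to block $k$, block row $k$ receives every update. Those steps therefore give $R_{kk}^TR_{kk}=B_{kk}$, where $B$ is the current reduced matrix, and their combined effect is

$$B_{ij}\leftarrow B_{ij}-B_{ik}B_{kk}^{-1}B_{kj},\quad\text{unless blocks $(k,i)$ and $(k,j)$ are both dropped.} \tag{5}$$

Our examples are chains of identical stages. Let $G$ be a symmetric positive definite $3\times3$ block matrix whose first and third blocks have equal size. Let $G'$ be $G$ with $G_{11}$ replaced by some $D_1\succeq G_{11}$. Label $3N$ blocks of the corresponding sizes $u_1,v_1,w_1,\dots,u_N,v_N,w_N$. For $\theta>0$, let $T$ be the identity with $\theta I$ inserted in the positions $(w_t,u_{t+1})$, and set

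$$B=T^T\operatorname{diag}(G',G,\dots,G)\,T. \tag{6}$$

Since $(T-I)^2=0$, both $\|T\|$ and $\|T^{-1}\|$ are at most $1+\theta$. The eigenvalues of $B$ are thus bounded above and away from zero, independently of $N$. Choose $P$ so that $R$ is block bidiagonal.

**LEMMA 3.1.** *The pivot blocks $D_t$ at the positions $u_t$ satisfy*

$$D_{t+1}=G_{11}+\theta^2H_t^T\Sigma_t^{-1}H_t,$$

*where $\Sigma_t=G_{22}-G_{21}D_t^{-1}G_{12}$ and $H_t=G_{23}-G_{21}D_t^{-1}G_{13}$.*

*Proof.* When $u_t$ is reached, the upper triangle of the reduced matrix on $u_t,v_t,w_t,u_{t+1}$ is

$$\begin{pmatrix}D_t&G_{12}&G_{13}&\theta G_{13}\\&G_{22}&G_{23}&\theta G_{23}\\&&G_{33}&\theta G_{33}\\&&&G_{11}+\theta^2G_{33}\end{pmatrix},$$

and its first three block rows have no further entries to the right. By (5), each elimination changes only the next block row of the upper triangle. Eliminating $u_t$ changes the second row to $(\Sigma_t,H_t,\theta H_t)$. With $Z=H_t^T\Sigma_t^{-1}H_t$, eliminating $v_t$ changes the third to $(G_{33}-Z,\theta(G_{33}-Z))$. Eliminating $w_t$ leaves $G_{11}+\theta^2Z$. $\square$

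### 3.1. A bidiagonal factor

Take blocks of size one, $\theta\ge1$, and

$$G=\begin{pmatrix}3/2&1&2+1/\theta\\1&1&1\\2+1/\theta&1&10\end{pmatrix}.$$

The leading minors are positive, $\det G\ge1/2$, and the trace is $25/2$. Hence the eigenvalues lie in $[1/80,25/2]$. Write $B_N(d)$ for the matrix (6) with $D_1=d\in[3/2,3]$. It has order $3N$ and half-bandwidth 3.

**THEOREM 4.** *For $\theta\ge1$ and $N\ge2$, the matrix $B=B_N(2)$ and the bidiagonal pattern satisfy*

$$\kappa(B)\le1120(1+\theta)^4,\qquad K(B)\le(230\theta^2)^N,\qquad\chi_P(B)\ge\tfrac15\left(\theta+\tfrac34\right)^{N-2}.$$

*Proof.* The middle factor in (6) has eigenvalues in $[1/80,14]$, which gives the first bound. Also $\det B\ge2^{-N}$, and the three diagonal entries at $u_t,v_t,w_t$ have product at most $115\theta^2$. This gives the second.

By Lemma 3.1 the pivots satisfy $d_{t+1}=f(d_t)$, where

$$f(d)=\frac32+\frac{(\theta(d-2)-1)^2}{d(d-1)}. \tag{7}$$

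Here $f(2)=2$ and $f'(2)=-(\theta+3/4)$. For $E=e_1e_1^T$ and $j=3N-2$, it follows that

$$|\dot r_{jj}|=(\theta+3/4)^{N-1}/(2\sqrt2). \tag{8}$$

The third bound follows because $b_{11}=2$ and $b_{jj}\le10(\theta+3/4)^2$. $\square$

For fixed $\theta$, the numbers $\chi_\emptyset(B_N(2))$ are bounded. Letting $N\to\infty$ and then $\theta\to\infty$ shows that a general bound $\chi_P\le C^nK^\beta\chi_\emptyset$ requires $\beta\ge1/2$. *The exponent $1/2$ in Theorem 1 is therefore optimal.*

The growth also occurs with the zero-fill pattern. Let $B=B_N(2)$, and let $F$ have one row $e_i^T-b_{ij}e_j^T$ for each nonzero $b_{ij}$ with $j>i+1$. The matrix

$$\begin{pmatrix}I&F\\F^T&B+F^TF\end{pmatrix}$$

is positive definite, with eigenvalue bounds depending only on $\theta$. Its trailing block is tridiagonal with nonzero superdiagonal. If exactly the zero positions are dropped, eliminating the identity block leaves $B$ with the bidiagonal pattern, so (8) applies again.

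Other parameters produce the familiar quadratic maps. For $0<\beta<1$, $\delta=(1+\beta)/2$, and $0<k<4\delta$, take

$$g_{11}=\delta+(1-\beta^2)/k,\quad g_{12}=g_{22}=g_{23}=1,\quad g_{13}=\delta/\beta,\quad\theta=\beta/\sqrt k.$$

Then $g_{11}>1$, so $G$ is positive definite for large $g_{33}$. The pivot map becomes $d\mapsto\delta+(d-\delta)^2/(kd(d-1))$. In the variable $y=k/2-k(1-\delta)d/(d-\delta)$ it reads

$$y\mapsto y^2+\gamma,\qquad\gamma=k\beta/2-k^2/4,$$

on the invariant interval $[\gamma,k\beta/2)$. Every $\gamma\in(-2,0)$ occurs. The pivots of a bidiagonal factor can thus reproduce the period doubling and the chaos of the real quadratic family.

### 3.2. Persistence under perturbation

Theorem 4 uses an unstable fixed point, and one might hope that perturbing the data would always restore good conditioning. Blocks of size two rule this out. Call the principal submatrices on $u_t,v_t,w_t,u_{t+1}$ the *stages* of (6), omitting $u_{N+1}$ from the last one. They contain all the nonzero entries.

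**THEOREM 5.** *There are an absolute constant $\delta>0$ and chains $B$ of every order $5N$ with the following property. Let $\tilde B$ be symmetric and obtained by changing each entry within the stages by at most $\delta$. Then $\tilde B$ is positive definite, $\kappa(\tilde B)\le C$, and $\chi_P(\tilde B)\ge c(7/4)^N$ for the block bidiagonal pattern.*

*Proof.* Use block sizes $2,1,2$, with $D_1=\operatorname{diag}(1,5)$ and

$$G=\begin{pmatrix}I&e_1&I\\e_1^T&2&e_1^T/2\\I&e_1/2&2I\end{pmatrix}.$$

Eliminating the first block shows that $G$ is positive definite. For a symmetric $2\times2$ matrix $X$, put $h(X)=e_1/2-Xe_1$ and $\Sigma(X)=2-e_1^TXe_1$. By Lemma 3.1, the inverse pivots $X_t=D_t^{-1}$ are iterates of

$$F_\theta(X)=\left(I+\frac{\theta^2hh^T}{\Sigma}\right)^{-1}=I-\frac{hh^T}{\|h\|^2+\Sigma/\theta^2}.$$

For $y=(\cos\phi,\sin\phi)^T$ we have

$$h(I-yy^T)=\tfrac12(\cos2\phi,\sin2\phi)^T. \tag{9}$$

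Let $\mathcal N$ be the compact set of symmetric matrices within Frobenius distance $1/4$ of the circle of projectors $I-yy^T$. On $\mathcal N$ we have $1/4\le\|h\|\le3/4$ and $\Sigma\ge3/4$. As $\theta\to\infty$, the map $F_\theta$ converges in $C^1(\mathcal N)$ to $F_\infty=I-hh^T/\|h\|^2$, whose image is that circle.

Let $\psi(X)$ be the polar angle of $h(X)$, modulo $2\pi$. By (9), $\psi\circ F_\infty=2\psi$. Moreover, $\|dF_\infty(V)\|_F=\sqrt2\,|d\psi(V)|$. Every map $F$ sufficiently close to $F_\infty$ in $C^1(\mathcal N)$ therefore takes $\mathcal N$ into itself and satisfies

$$|d(\psi\circ F)(V)|\ge2|d\psi(V)|-\tfrac14\|V\|_F,\qquad\|dF(V)\|_F\le\sqrt2\,|d\psi(V)|+\tfrac14\|V\|_F.$$

Since $\sqrt2+1/4<7/4$, such a map preserves the cone of tangent vectors with $\|V\|_F\le|d\psi(V)|$. On that cone it multiplies $|d\psi(V)|$ by at least $7/4$.

Fix $\theta$ so large that a whole $C^1$ neighborhood of $F_\theta$ consists of such maps. The three pivots produced in a stage, namely $\Sigma$, $2I-hh^T/\Sigma$, and $I+\theta^2hh^T/\Sigma$, are invertible throughout $\mathcal N$. By (5), the map $X_t\mapsto X_{t+1}$ thus depends smoothly on the entries of stage $t$. If $\delta$ is small, all the perturbed stage maps lie in the chosen neighborhood. This choice of $\delta$ does not depend on $N$. Since the perturbation is banded, a small $\delta$ also keeps the eigenvalues of $\tilde B$ in a fixed interval $[c,C]$.

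The matrix $X_1=\operatorname{diag}(1,1/5)$ is interior to $\mathcal N$. At this point $V_1=e_1e_2^T+e_2e_1^T$ has norm $\sqrt2$, and $|d\psi(V_1)|=2$. For small $\delta$, the perturbed $X_1$ remains in $\mathcal N$ and $V_1$ remains in the cone. Let $E$ have leading block $-D_1V_1D_1$, formed with the perturbed $D_1$, and zeros elsewhere. Then $\dot X_1=V_1$, so

$$4\|\dot X_N\|_F\ge|d\psi(\dot X_N)|\ge(7/4)^{N-1}.$$

Finally, $X_N=(R_*^TR_*)^{-1}$ for a diagonal block $R_*$ of $R$. Both $\|X_N\|$ and $\|R_*\|$ are bounded, so $\|\dot X_N\|_F\le C\|\dot R\|_F$. $\square$

### 3.3. The worst case for a given condition number

The condition numbers of the preceding matrices are bounded but not small. Exponential growth in fact occurs arbitrarily close to the identity. Let $\chi(n,\kappa)$ be the supremum of $\chi_P(B)$ over all drop sets and all symmetric positive definite $B$ of order $n$ with $\kappa(B)\le\kappa$.

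**THEOREM 6.** *For all $n\ge9$ and $\kappa>1$,*

$$c\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{cn}\le\chi(n,\kappa)\le10\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{11n/5}.$$

*The lower bound holds already among matrices of half-bandwidth at most $C/\xi^2$.*

For the proof we embed a given factorization in that of a matrix close to the identity. The construction uses the classical fact that deleting the entries of one sign from a Hadamard matrix greatly increases its norm.

**LEMMA 3.2.** *Let $M=I+W^TW$ have order $\nu$, where $W$ is upper triangular with half-bandwidth $p$, and let $R=R_P(M)$. Let $m\ge16\|W\|^2$ be a power of two. There are a symmetric positive definite $\hat B$ of order $3m\nu$ and half-bandwidth $3m(p+1)$, and a drop set $\hat P$, such that*

$$\|\hat B-I\|\le\frac{3\|W\|}{\sqrt m},\qquad\chi_{\hat P}(\hat B)\ge\frac12\max_j\left|\frac{\partial r_{jj}}{\partial m_{11}}\right|.$$

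*Proof.* Let $H$ be a Hadamard matrix of order $m$, and put

$$Y=\frac{\sqrt2}m\begin{pmatrix}H\\-H\end{pmatrix},\qquad z=\frac1{\sqrt m}(1,\dots,1)^T\in\mathbb R^m.$$

Let $Y_-$ be $Y$ with its positive entries replaced by zero. Distinct columns of $H$ agree in exactly $m/2$ places, so

$$Y^TY=\tfrac4mI,\qquad Y_-^TY_-=\tfrac1mI+zz^T.$$

Define

$$\hat B=\begin{pmatrix}I&W\otimes Y\\W^T\otimes Y^T&I+\frac3mW^TW\otimes I\end{pmatrix}.$$

Then $\|\hat B-I\|\le2\|W\|/\sqrt m+3\|W\|^2/m\le3\|W\|/\sqrt m<1$, and the diagonal entries lie in $[1,2]$. In the upper right block, drop the positions at which the entry of $Y$ is negative. In the trailing block, drop the $m\times m$ blocks indexed by $P$.

The first $2m\nu$ steps subtract $W^TW\otimes(Y^TY-Y_-^TY_-)$ from the trailing block. They leave

$$I\otimes(I-zz^T)+M\otimes zz^T. \tag{10}$$

By (5), each further block step preserves this form and performs one CIMGS step on $M$. The $j$th diagonal block $\hat R_j$ of the factor of (10) therefore satisfies $\|\hat R_jz\|=r_{jj}$. Adding $\varepsilon e_1e_1^T\otimes zz^T$ to the trailing block of $\hat B$ replaces $M$ in (10) by $M+\varepsilon e_1e_1^T$. This perturbation has Frobenius norm $|\varepsilon|$, which gives the bound on $\chi_{\hat P}$.

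It remains to make the matrix banded. For each $i$, move the $i$th group of $2m$ leading indices to just before the $i$th group of $m$ trailing indices. The half-bandwidth is then at most $3m(p+1)$. Let each position that remains above the diagonal keep its drop status. Because $W$ is upper triangular, the permuted $\hat R$ and $\hat U$ remain upper triangular for all small $\varepsilon$. By uniqueness in (1), they are the CIMGS output for the permuted matrix. $\square$

*Proof of Theorem 6.* The upper bound follows from Theorem 1 and (4). For the lower bound, a matrix of smaller order can be padded with a multiple of the identity without changing $\kappa(B)$ or decreasing $\chi_P$. Write $\Phi=(\kappa+1)^2/4\kappa=(1-\xi^2)^{-1}$, and note that $\Phi\le\kappa$.

Choose an absolute $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the solution of $1120(1+\theta)^4=\kappa$ satisfies $\theta\ge\kappa^{1/5}$. For such $\kappa$, apply Theorem 4 with $N=\lfloor n/3\rfloor$. Since $N-2\ge n/11$, it gives $\chi(n,\kappa)\ge\Phi^{n/55}/5$ with half-bandwidth 3.

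Now let $\kappa<\kappa_0$. Take $\theta=2$ and $M=1440B_N(2)$, so that $M\succeq2I$. The Cholesky factor $W$ of $M-I$ has half-bandwidth 3 and norm at most an absolute constant $\Lambda\ge1$. Choose a power of two with $16\Lambda^2/\xi^2\le m<32\Lambda^2/\xi^2$, and let $N=\lfloor n/(9m)\rfloor$.

If $N\ge2$, Lemma 3.2 gives a matrix of order at most $n$ and half-bandwidth $12m$ with $\|\hat B-I\|\le\xi$. Thus $\kappa(\hat B)\le\kappa$, and (8) gives $\chi_{\hat P}(\hat B)\ge c(11/4)^N$. If $N<2$, the identity matrix gives the same bound, since $\chi_P(I)\ge1/2$. Finally,

$$N\ge\frac{n\xi^2}{288\Lambda^2}-1,\qquad\xi^2=\frac{\Phi-1}\Phi\ge\frac{\log\Phi}{\kappa_0}.\qquad\square$$

Up to constant factors, the worst case is thus $\exp(\Theta((\kappa-1)^2n))$ for $\kappa\le2$ and $\kappa^{\Theta(n)}$ for $\kappa\ge2$. Theorems 2 and 6 also locate the critical bandwidth. The condition number is at most 3 when $p\le1/(16\xi^2)$, and it can grow exponentially with $n$ when $p\ge C/\xi^2$.

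## 4. Effect on the preconditioner

Sensitivity of the factor would matter little if the factors of all nearby matrices preconditioned equally well. The next theorem shows that they need not. We write $a\asymp b$ when $cb\le a\le Cb$.

**THEOREM 7.** *For every $N\ge1$ and $0<\sigma\le1$ there are symmetric positive definite matrices $B$ and $B'$, of order $3N+1$ and half-bandwidth 3, that agree except for*

$$b_{11}=2,\qquad|b'_{11}-2|\le2^{-N},$$

*and whose bidiagonal CIMGS factors $R$ and $R'$ satisfy, for both $X=B$ and $X=B'$,*

$$\kappa(R^{-T}XR^{-1})\asymp\kappa(X)\asymp\sigma^{-2},\qquad\kappa(R'^{-T}XR'^{-1})\asymp1.$$

*Proof.* Take $\theta=2$ in (7). Then

$$f(d)-2=-(d-2)\,\frac{25-7d}{2d(d-1)}.$$

The fraction is at least 2 on $J=[7/4,17/8]$. Hence $f(J)\supseteq[7/4,5/2]$, an interval containing both $J$ and $5/2$. Taking $N-1$ successive preimages of $5/2$ in $J$ gives a number $d^*$ with $f^{N-1}(d^*)=5/2$ and $|d^*-2|\le2^{-N}$.

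For $d\in\{2,d^*\}$, write $B_N(d)=A_0^TA_0$, with IMGS factorization $A_0=Q_0R_0$ and dropped part $U_0$. The eigenvalues of $B_N(d)$ lie in $[c,C]$. The matrices $R_0$ and $U_0$ have half-bandwidth 3, and their entries are bounded by the column norms of $A_0$. Their norms are therefore at most $C$. For a unit vector $y$, (1) gives

$$c\le y^TB_N(d)y=(R_0y)^T(R_0y+2U_0y)\le C\|R_0y\|.$$

Thus all singular values of $R_0$, and hence of $Q_0$, lie in an absolute interval $[c,C]$.

Let $e$ be a unit vector in a new coordinate direction, and append the column $a_{3N}+\sigma e$ to $A_0$. Let $B$ and $B'$ be the resulting Gram matrices for $d=2$ and $d=d^*$. They have the form $Y^T(B_N(d)\oplus1)Y$, where $Y$ is the identity with its last column replaced by $e_{3N}+\sigma e_{3N+1}$. They have half-bandwidth 3 and differ only in the $(1,1)$ entry. Moreover, $cB\preceq B'\preceq CB$, and both have condition number $\asymp\sigma^{-2}$.

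Put $s=r_{3N-1,3N}$. We have $a_{3N}=sq_{3N-1}+r_{3N,3N}q_{3N}$ with $q_{3N-1}\perp q_{3N}$. Projecting $q_{3N}$ out of the appended column therefore gives

$$q_{3N+1}=\frac{sq_{3N-1}+\sigma e}{\sqrt{s^2+\sigma^2}}.$$

By the proof of Lemma 3.1,

$$s^2=\frac{H_N^2}{\Sigma_N}=\frac{(d_N-5/2)^2}{d_N(d_N-1)}.$$

For $B'$ we have $s=0$, so $Q=[Q_0,e]$ has all its singular values in $[c,C]$. For $B$ we have $s^2=1/8$. In that case $Q=[Q_0,e]Z$, where $Z$ is the identity with its last column replaced by $(se_{3N-1}+\sigma e_{3N+1})/\sqrt{s^2+\sigma^2}$. The largest eigenvalue of $Q^TQ$ is then $\asymp1$, and the smallest is $\asymp\sigma^2$.

This proves the estimates for each factor applied to its own matrix. The other two follow from $cB\preceq B'\preceq CB$. $\square$

For $N=54$ the matrices have order 163, and $b'_{11}$ rounds to $b_{11}$ in IEEE double precision. Rounding that one entry removes the gain from preconditioning, up to a constant factor.

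A single small eigenvalue delays CG very little, but direct sums turn Theorem 7 into a statement about iteration counts. We use the following result of Greenbaum [3]. The largest relative error in the energy norm after $\ell$ exact CG steps, over all initial errors, equals $\min_\pi\max_\lambda|\pi(\lambda)|$. Here $\lambda$ ranges over the preconditioned spectrum, and $\pi$ over polynomials of degree at most $\ell$ with $\pi(0)=1$.

**THEOREM 8.** *For every $N\ge1$ and all $\sigma>0$ below an absolute constant, there are symmetric positive definite matrices $B,B'$ of half-bandwidth 3, with $\|B-B'\|\le2^{-N}$, $\|B\|\asymp1$, and $\kappa(B)\asymp\sigma^{-2}$, for which the following holds with the bidiagonal pattern. In exact arithmetic, CG for $Bx=b$ preconditioned by $R_P(B')$ halves the energy norm of the error in at most $C$ steps, for every $b$. With $R_P(B)$ it needs at least $c/\sigma$ steps for some $b$.*

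*Proof.* Let $\lambda(\sigma)\asymp\sigma^2$ be the smallest eigenvalue of $R^{-T}BR^{-1}$ in Theorem 7. It is continuous in $\sigma$. Given $\ell\ge1$, we can therefore choose $\sigma_0=\sigma$ and $\sigma_1,\dots,\sigma_\ell\in[\sigma,1]$ so that the $\lambda(\sigma_i)$ are the $\ell+1$ Chebyshev extreme points of $[\lambda(\sigma),\lambda(1)]$. Form the direct sums of the corresponding pairs of matrices.

With $R_P(B')$ the preconditioned spectrum lies in $[c,C]$, which proves the first assertion. With $R_P(B)$, the worst relative error after $\ell$ steps is at least

$$T_\ell\!\left(\frac{\lambda(1)+\lambda(\sigma)}{\lambda(1)-\lambda(\sigma)}\right)^{-1}\ge\frac1{\cosh(C\ell\sigma)},$$

where $T_\ell$ is the Chebyshev polynomial. This exceeds $1/2$ for $\ell=\lfloor c/\sigma\rfloor$ when $c$ is small enough. $\square$

## 5. Conclusion

Freedom from breakdown and a small backward error do not ensure that the CIMGS factor can be reproduced from rounded data. For a fixed drop set, its sensitivity is bounded by a power of the orthogonality defect, and a power is necessary. The worst case grows exponentially with the order for every bound $\kappa>1$ on the condition number. There are examples in which the growth persists under small changes of the entries, and examples in which it decides whether CG converges quickly. For M-matrices, by contrast, the incomplete factor is never more sensitive than the complete one.

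Two questions remain. The infimum of the exponents $\beta$ in a dimension-independent bound $\chi_P\le CK^\beta\chi_\emptyset$ lies between $1/2$ and $6/5$, and we have not determined it. Also, our examples are constructed, and we report no experiments on how often large sensitivity occurs in applications. Differentiating the three steps of CIMGS costs only a constant multiple of the factorization for perturbations within the nonzero pattern of $B$, so such a study is feasible.

## REFERENCES

[1] Å. BJÖRCK AND C. C. PAIGE, *Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 176–190.

[2] H. C. ELMAN, *A stability analysis of incomplete LU factorizations*, Math. Comp., 47 (1986), pp. 191–217.

[3] A. GREENBAUM, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

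[4] H. W. GUGGENHEIMER, A. S. EDELMAN, AND C. R. JOHNSON, *A simple estimate of the condition number of a linear system*, College Math. J., 26 (1995), pp. 2–5.

[5] Y. P. HONG AND C.-T. PAN, *A lower bound for the smallest singular value*, Linear Algebra Appl., 172 (1992), pp. 27–32.

[6] A. JENNINGS AND M. A. AJIZ, *Incomplete methods for solving $A^TAx=b$*, SIAM J. Sci. Statist. Comput., 5 (1984), pp. 978–987.

[7] I. E. KAPORIN, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), pp. 179–210.

[8] I. E. KAPORIN, *High quality preconditioning of a general symmetric positive definite matrix based on its $U^TU+U^TR+R^TU$-decomposition*, Numer. Linear Algebra Appl., 5 (1998), pp. 483–509.

[9] T. A. MANTEUFFEL, *An incomplete factorization technique for positive definite linear systems*, Math. Comp., 34 (1980), pp. 473–497.

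[10] J. A. MEIJERINK AND H. A. VAN DER VORST, *An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix*, Math. Comp., 31 (1977), pp. 148–162.

[11] Y. SAAD, *Preconditioning techniques for nonsymmetric and indefinite linear systems*, J. Comput. Appl. Math., 24 (1988), pp. 89–105.

[12] F. SCHÄFER, T. J. SULLIVAN, AND H. OWHADI, *Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity*, Multiscale Model. Simul., 19 (2021), pp. 688–730; arXiv:1706.02205.

[13] J. SCOTT AND M. TŮMA, *Backward error and scaling in level-based ILU(k) and IC(k) preconditioners*, arXiv:2611.30282, 2026.

[14] R. SHAH AND I. DETHERAGE, *A Kaczmarz-inspired method for orthogonalization*, arXiv:2411.16101, 2024.

[15] G. W. STEWART, *On the perturbation of LU, Cholesky, and QR factorizations*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1141–1145.

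[16] J.-G. SUN, *Perturbation bounds for the Cholesky and QR factorizations*, BIT, 31 (1991), pp. 341–352.

[17] M. TISMENETSKY, *A new preconditioning technique for solving large sparse linear systems*, Linear Algebra Appl., 154–156 (1991), pp. 331–353.

[18] X. WANG, K. A. GALLIVAN, AND R. BRAMLEY, *CIMGS: An incomplete orthogonal factorization preconditioner*, SIAM J. Sci. Comput., 18 (1997), pp. 516–536.
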